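\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\Var}{Var}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}

\title{On Random Exchanges in Trees under Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast random exchanges between neighbors in a tree generate a random assignment of $n$ items to $n$ agents with dichotomous preferences.
We assume that the agents accepting each item form a subtree and that no proper subset of the items makes Hall's condition tight.
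Ito et al.\ showed that all assignments are then mutually reachable.
Let the target distribution be uniform or, more generally, proportional to a product of agent--item weights, and let $p$ be the smallest probability it gives to an acceptable agent--item pair.
We prove that the mixing time is at most $(n/p)^{O(h)}$, where $h\le\log_2 n+1$ is the treedepth of the tree.
We also prove that, on every tree, the worst-case exponent of $1/p$ over all preferences and weights is at least $(h-2)/2$, so treedepth determines this exponent up to a constant factor.
For inverse-polynomial $p$, the resulting bound $n^{O(\log n)}$ is best possible, even for the uniform distribution on caterpillars.
\end{abstract}

\section{Introduction}

\subsection{Our Contributions}

Each of $n$ agents holds one of $n$ items and regards every item as acceptable or unacceptable.
The agents are the vertices of a tree $G$, and two neighbors may exchange their items if both receive an acceptable item.
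Ito, Kakimura, Kamiyama, Kobayashi, Nozaki, Okamoto, and Ozeki~\cite[Theorem~1]{IKK22} proved that any assignment can be reached from any other under two conditions.
The agents who accept an item must form a subtree, and every nonempty proper set of items must be accepted by more agents than it has items.
We call such instances \emph{admissible}.
They are the pieces into which the algorithm of~\cite{IKK22} decomposes an arbitrary instance on a tree.

One motivation given in~\cite{IKK22} is to generate a random assignment by random exchanges, and their theorem says that this Markov chain is irreducible.
Its second condition has a probabilistic reading.
Provided that the two ends of each edge accept a common item, it says that every agent receives each of her acceptable items with \emph{positive} probability in a random assignment.
This suggests the following question.
\begin{quote}
Suppose that each of these probabilities is at least $p$.
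Does this alone bound the time that random exchanges need to converge, and how does the answer depend on the tree?
\end{quote}

We answer the question for admissible instances and for all target distributions proportional to a product of agent--item weights, including the uniform distribution.
The answer is governed by the treedepth $\td(G)$, which is $2$ for a star and at most $\log_2n+1$ for every tree.

First, we prove that the mixing time is at most
\[
(n/p)^{O(\td(G))}
\]
(Theorem~\ref{thm:upper}).
Thus, although the state space can be exponentially large, the $n^2$ marginal probabilities suffice to rule out severe bottlenecks.
When $p$ is inverse-polynomial, the chain mixes in polynomial time on trees of bounded diameter and in time $n^{O(\log n)}$ on all trees.

Second, we prove that the exponent has the right order for \emph{every} tree (Theorem~\ref{thm:lower}).
On any tree $G$, suitable preferences and weights force the exponent of $1/p$ to be at least $(\td(G)-2)/2$.
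Moreover, no bound polynomial in $n/p$ holds even without weights.
There are instances on caterpillars with uniform target distribution, $p\ge 1/(5n^2)$, and mixing time $n^{\Omega(\log n)}$.

The upper bound has two further consequences.
Every admissible instance has weights for which random exchanges mix in time $n^{O(\log n)}$.
Also, the classical switch chain mixes in time $(n/p)^{O(\log n)}$ on every connected convex bipartite graph whose edges all have probability at least $p$.

The difficulty in the upper bound is that the hypothesis does not pass to subtrees.
Once the items outside a subtree are fixed, the probabilities inside it can be tiny or zero.
We therefore first prove a deterministic strengthening of the theorem of Ito et al.\ (Theorem~\ref{thm:simple}), in which all intermediate assignments have short descriptions in terms of a given family of trading cycles.
We then take this family at random.

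\subsection{Backgrounds}

Bogomolnaia and Moulin~\cite{BM04} studied random assignments under dichotomous preferences.
The work of Ito et al.~\cite{IKK22} concerns reachability and gives no bound on the speed of convergence.

The closest results on mixing concern the \emph{switch chain} of Diaconis, Graham, and Holmes~\cite{DGH01}, in which any two agents may exchange their items.
Dyer, Jerrum, and M\"uller~\cite{DJM17} proved polynomial mixing when the acceptability graph is monotone, and Dyer and M\"uller~\cite{DM19} extended this to a class of nonbipartite graphs.
Kang and Legrand-Duchesne~\cite{KL26} studied switch chains under minimum degree conditions.
Convex bipartite graphs are those in which every item is accepted by an interval of a path.
For these graphs, Blumberg obtained the bound $r^{O(r)}n^4$ when the intervals have size at most $r$, while Matthews and Blumberg found examples with exponential mixing time (see~\cite[Sections~2.2 and~2.3]{DJM17}).
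Our bound restricts neither the sizes of the intervals nor the way they overlap.
It shows that exponentially slow mixing on a convex graph requires a very unlikely edge.

If arbitrary algorithms are permitted, weighted assignments can be sampled approximately in polynomial time by the method of Jerrum, Sinclair, and Vigoda~\cite{JSV04}, which passes through incomplete matchings.
The recent algorithms for general graphs~\cite{O26,LM26} keep several matchings at once and exchange whole cycles between them.
Our subject is the local process itself, in which there is one assignment, it is always complete, and only neighbors trade.
Auxiliary assignments appear only in the analysis.
That analysis uses the complementary encoding of Jerrum and Sinclair~\cite{JS89} and switching inequalities of the kind used in~\cite{JSV04}.
It also borrows the decomposition of a tree into pieces with two boundary vertices from top trees~\cite{AHLT05}, and the insertion walk from cuckoo hashing~\cite{PR04}.

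On a path, our lower-bound instance is the East model of statistical physics, whose logarithmic energy barrier was established by Chung, Diaconis, and Graham~\cite{CDG01}.
The same barrier appears in reversible pebbling~\cite{B89,LV96}, and Lemma~\ref{lem:barrier} adapts the inductive argument for paths to trees.
Komarath, Sarma, and Sawlani~\cite{KSS16} related reversible pebbling of trees to edge ranking.
The game arising here is different, and it leads to vertex ranking, that is, to treedepth.

\section{Preliminaries}

We follow the notation of~\cite{IKK22}.
Let $N$ be the set of agents and $M$ the set of items, with $|N|=|M|=n\ge2$, and let $G=(N,E)$ be a tree.
The set of agents who accept an item $j$ is $N_j$, and the pair $(i,j)$ is \emph{acceptable} if $i\in N_j$.
For $J\subseteq M$, let $N_J=\bigcup_{j\in J}N_j$.
An \emph{assignment} is a bijection $a\colon N\to M$ whose pairs $(i,a(i))$ are all acceptable.
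We write $a\to b$ if the assignment $b$ arises from the assignment $a$ by exchanging the items at the two ends of an edge of $G$.

A set $J$ with $\emptyset\ne J\subsetneq M$ and $|N_J|=|J|$ is a \emph{proper stable subset}.
An instance is \emph{admissible} if it has an assignment, every $G[N_j]$ is connected, and it has no proper stable subset.

\begin{observation}\label{obs:adm}
Suppose that an assignment exists and every $G[N_j]$ is connected.
The instance is admissible if and only if every acceptable pair occurs in some assignment and every edge of $G$ is contained in some $N_j$.
\end{observation}

\begin{proof}
In an admissible instance, $|N_J|\ge|J|+1$ whenever $\emptyset\neq J\subsetneq M$.
Hence Hall's condition survives the deletion of an agent and an item, so every acceptable pair extends to an assignment.
If an edge were contained in no $N_j$, the items held on one side of it would form a proper stable subset.
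Conversely, let $J$ be a proper stable subset, and take an edge with exactly one end $i$ in $N_J$.
An item accepted by both ends is not in $J$, so no assignment gives it to $i$.
\end{proof}

Give each acceptable pair a weight $w(i,j)>0$, and put $w(i,j)=0$ for the other pairs.
For a map $c$ from a set of agents to $M$, let $w(c)=\prod_i w(i,c(i))$.
Let $Z$ be the total weight of the assignments, and define
\[
\mu(a)=\frac{w(a)}{Z},\qquad
p=\min_{(i,j)\text{ acceptable}}\mu\{a\mid a(i)=j\}.
\]
In an admissible instance we have $0<p\le1/2$, since every item is accepted by at least two agents.

A step of the \emph{exchange chain} from $a$ picks an edge of $G$ uniformly at random.
If the exchange along this edge gives an assignment $b$, the chain moves to $b$ with probability $w(b)/(w(a)+w(b))$.
Otherwise it stays at $a$.
The transition matrix $\mathsf P$ is reversible with respect to $\mu$.
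It is an average of orthogonal projections, so its eigenvalues are nonnegative.
The \emph{relaxation time} $\trel$ is the least number such that $\Var_\mu f\le\trel\,\EE(f)$ for all real functions $f$, where
\[
\EE(f)=\sum_{\{a,b\}\colon a\to b}\mu(a)\mathsf P(a,b)\,(f(a)-f(b))^2 .
\]
The \emph{mixing time} $\tmix$ is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst initial assignment.
By~\cite[Chapter~12]{LP17},
\begin{equation}\label{eq:relmix}
(\trel-1)\ln2\le\tmix\le\bigl\lceil\trel\ln(4/\min_a\mu(a))\bigr\rceil .
\end{equation}

The \emph{treedepth} $\td(G)$ is the least $h$ for which the vertices can be given ranks in $\{1,\dots,h\}$ so that every subtree has a unique vertex of highest rank.
Equivalently, a single vertex has treedepth $1$, and $\td(G)=1+\min_v\max_K\td(K)$, where $K$ ranges over the components of $G-v$.
We have $\td(G)\le\log_2n+1$, and the path with $2^h-1$ vertices has treedepth $h$.
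Throughout, $h=\td(G)$.

\section{Trees: Reconfiguration through Simple Assignments}\label{sec:simple}

In this section, we fix an admissible instance and an assignment $a$.
Weights play no role.
Let $D$ be the digraph on $N$ with an arc $(i,i')$ whenever $i\ne i'$ and $i'$ accepts $a(i)$.
For an assignment $z$, let
\[
A(z)=\{(i,i')\mid i\ne i',\ z(i')=a(i)\}.
\]
This is a union of vertex-disjoint directed cycles of $D$.
For a directed cycle $C$ of $D$, let $a^C$ be the assignment $z$ with $A(z)=C$.

Let $\LL$ be a family of directed cycles of $D$, called \emph{lines}, such that every arc lies on a line.
A \emph{segment} is a directed path that has at least one arc and is contained in a line.
An assignment $z$ is \emph{simple} if the arcs of $A(z)$ can be partitioned into at most
\[
k:=160h
\]
segments.
We write $z\approx z'$ if $z$ can be reconfigured to $z'$ by exchanges through simple assignments, the two ends included.

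\begin{theorem}\label{thm:simple}
For every admissible instance, every assignment $a$, every family $\LL$ as above, and every $C_0\in\LL$, we have $a\approx a^{C_0}$.
\end{theorem}

We first decompose $G$ recursively into regions.
To each region we attach a frame, which specifies a set of allowed assignments, and we show that these are simple.
Finally, we reconfigure through allowed assignments by induction on the regions.
Fix $C_0$ and a vertex $r$ on it.

\subsection{Regions}

A \emph{region} is the vertex set $R$ of a subtree, together with one or two of its vertices, called \emph{ports}.
Every vertex of $R$ with a neighbor outside $R$ must be a port.
\emph{Splitting} $R$ at $m\in R$ produces a child $K\cup\{m\}$ for each component $K$ of $G[R]-m$.
The ports of this child are $m$ and the ports of $R$ that lie in $K$.

The root region is $N$ with the port $r$, and we split it at $r$.
In all other regions the ports will be leaves of $G[R]$.
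Such a region is \emph{terminal} if $|R|=2$.
Otherwise, fix once and for all a ranking with $h$ ranks, and let $t$ be the non-leaf of $G[R]$ of highest rank.
If $R$ has one port, we split it at $t$.
If $R$ has two ports, we split it at the vertex nearest to $t$ on the path between the ports.
This vertex is not a port, so every child has at most two ports, and they are leaves.

If the split vertex is not $t$, then the child containing $t$ has one port and is split at $t$.
Hence, below the root, the highest rank of a non-leaf drops at least once in every two splits.
Therefore, every region is produced by at most $2h+1$ splits.
Note also that a split vertex is a port of every later region that contains it.
Finally, if a non-root region $R$ has just one port $u$, then $R\setminus\{u\}$ is a component of $G-u$.

\subsection{Frames}

Two agents may be so far apart that any path of $D$ between them needs many segments.
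The following lemma gives a path that makes steady progress.

\begin{lemma}\label{lem:long}
Let $\Pi$ be the path of $G$ between distinct agents $u$ and $m$.
There are a function $\lev\colon N\to\mathbb Z_{\ge0}$ and a directed path $W$ of $D$ from $m$ to $u$ with the following properties.
\begin{enumerate}[\rm (L1)]
\item The level $\lev(i)$ depends only on the vertex of $\Pi$ nearest to $i$, and $\lev(u)=0$.
\item The levels of two vertices on a common line differ by at most one.
\item The path $W$ is a concatenation of possibly empty pieces $W_{q-1},\dots,W_1,W_0$, in this order.
Each $W_s$ consists of at most three segments, and its vertices have levels in $\{s,s+1,s+2\}$.
\item Each of these segments lies on a line that is not contained in a single component of $G-\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Pi=(u_0,\dots,u_\ell)$ with $u_0=u$, and let $\pos(i)$ be the index of the vertex of $\Pi$ nearest to $i$.
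Put $t_0=0$.
While $t_s<\ell$, let $t_{s+1}$ be the largest position attained on a line that has a vertex of position at most $t_s$.
By Observation~\ref{obs:adm}, both $u_{t_s}$ and $u_{t_s+1}$ accept some item $a(x)$.
One of the arcs from $x$ to these two agents joins a position at most $t_s$ and a position greater than $t_s$, and this arc lies on a line.
Hence $t_{s+1}>t_s$, and the sequence ends with some $t_q=\ell$.
Let $\lev(i)$ be the least $s$ with $\pos(i)\le t_s$.
Then (L1) and (L2) hold.

Let $L$ be a line attaining $t_{s+1}$.
Its vertices have levels $s$ and $s+1$.
The union of the sets $N_{a(x)}$ over $x\in L$ is connected in $G$ and contains the vertices of $L$.
Thus there are $x,y\in L$ such that $u_{t_{s+1}}$ accepts $a(x)$ and $u_{t_s}$ accepts $a(y)$.
Go from $u_{t_{s+1}}$ to $x$ along a line containing the arc $(x,u_{t_{s+1}})$, then to $y$ along $L$, and then to $u_{t_s}$ by one arc.
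We omit any of these three parts whose ends coincide.
All levels on this walk lie in $\{s,s+1,s+2\}$.
The first and third lines meet $\Pi$, and $L$ has two different positions, so these lines satisfy (L4).

Now append the segments one at a time, for $s=q-1,\dots,0$.
When appending a segment, find the earliest vertex of the current path that lies on it.
Keep the current path up to this vertex and the segment from this vertex on.
The result is a path from $m$ to $u$, and what remains of each segment is a subpath of it.
\end{proof}

A \emph{frame} consists of vertex-disjoint directed paths of $D$, with total vertex set $X$, and a set $Y\subseteq X$ of \emph{free} agents.
An acceptable pair $(i,j)$ is \emph{allowed} if $i\in Y$, or $j=a(i)$, or $j=a(i')$ for an arc $(i',i)$ of one of the paths.
An assignment is \emph{allowed} if all its pairs are.
In particular, it agrees with $a$ outside $X$.

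The frame of the root has one path, obtained from $C_0$ by deleting the arc entering $r$, and $Y=\{r\}$.
We maintain that all ports are free, and that $N_{a(X)}$ is connected in $G$.
When $R$ is split at $m$, all its children receive the same frame, defined as follows.
If $m\in X$, we simply make $m$ free.
If $m\notin X$, we first choose a directed path $W$ from $m$ to a vertex of $X$.
\begin{itemize}
\item If $R$ has one port $u$, take the path of Lemma~\ref{lem:long} from $m$ to $u$.
\item If $R$ has two ports, then $m$ lies between them, so $m$ accepts $a(x)$ for some $x\in X$.
Take the segment from $m$ to $x$ on a line containing the arc $(x,m)$.
\end{itemize}
Let $Q$ be the longest initial part of $W$ inside $R\setminus X$, and let $i$ be its last vertex.
If the next vertex of $W$ is in $R$, call it the \emph{anchor} of $Q$.
Otherwise, the connected set $N_{a(i)}$ leaves $R$ and hence contains a port, and we take this port as the anchor.
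In both cases the anchor lies in $X\cap R$ and accepts $a(i)$.
We add $Q$ to the frame, and make $m$ and the anchor free.
Both invariants are preserved, and allowed pairs remain allowed.

\begin{lemma}\label{lem:allowed}
Every assignment allowed by the frame of a region is simple.
\end{lemma}

\begin{proof}
Let $z$ be such an assignment, and consider the at most $2h+1$ splits that produce the region.
We have $|Y|\le2(2h+1)$.
Each path of the frame is divided into segments, which we call \emph{parts}.
A path obtained from Lemma~\ref{lem:long} is called \emph{long} and inherits its parts from (L3).
Every other path has at most one part.
A part is \emph{used} if it contains an arc of $A(z)$.

Each arc of $A(z)$ with a free head is a segment by itself.
The remaining arcs lie on the parts, and we group them into maximal subpaths of parts.
Such a subpath begins at a free agent or at the first vertex of its part.
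Hence $A(z)$ is partitioned into at most $2|Y|+\nu$ segments, where $\nu$ is the number of used parts.
It remains to count the used parts of long paths.

Divide the splits after the first into \emph{phases}.
A phase starts when a region $R$ with one port $u$ is split at a vertex $m$, and it includes the subsequent splits of two-port regions until the next one-port region appears.
Its \emph{marks} are $u$ and its split vertices.
They all lie on the path $\Pi$ between $u$ and $m$.
Suppose that this phase adds a long path $Q$, and use the levels that come with it.

We claim that every vertex that is free, or lies in $X$ but not on $Q$, has a level within one of the level of a mark.
There are three kinds of vertices to consider.
\begin{itemize}
\item \emph{Vertices that belonged to $X$ before the phase}, including the anchor of $Q$.
Each lies on a line that contains an earlier split vertex or satisfies (L4) for an earlier path $\Pi'$.
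The set $R\setminus\{u\}$ is a component of $G-u$ containing no earlier split vertex.
In particular, it contains neither end of $\Pi'$, so it is disjoint from $\Pi'$.
Thus the line has a vertex outside $R\setminus\{u\}$, and such a vertex has level $0$.
Now apply (L2).
\item \emph{Other vertices added or made free during the phase.}
Apart from the vertices placed on $Q$, each of them is a mark or lies on a line through a mark.
\item \emph{Vertices added or made free in later phases.}
They lie in the next one-port region, which meets $\Pi$ only in its port, the last mark.
By (L1), they have the level of this mark.
\end{itemize}

Suppose that $A(z)$ contains an arc $e$ of $Q$ in the piece $W_s$, and that no mark has a level in $[s-1,s+6]$.
By the claim, every arc of $A(z)$ whose head has a level in $[s,s+5]$ is an arc of $Q$.
Follow the cycle of $A(z)$ backward from $e$.
As long as the levels stay in $[s,s+5]$, we move backward along $Q$, where the levels are at least $s$ by (L3).
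This cannot continue forever, so the cycle reaches level $s+5$.
Since it also contains $e$, and levels change by at most one along an arc, the cycle has a subpath from level $s+2$ to level $s+5$ that stays between these levels.
This is a subpath of $Q$.
However, after a vertex of level $s+2$, property (L3) permits only levels up to $s+4$, a contradiction.

Therefore, each mark accounts for at most eight pieces, and hence at most $24$ used parts.
A split is a mark of at most two phases.
It follows that $\nu\le49(2h+1)$ and $2|Y|+\nu\le53(2h+1)\le k$.
\end{proof}

\subsection{Rotating a Cycle}

Let $R$ be a region with its frame, and put $U=X\cap R$.
A \emph{pointer system} on $R$ consists of an allowed assignment $z$ and a map $\varphi\colon U\to U$ such that
\begin{itemize}
\item $\varphi(i)\ne i$ and the pair $(\varphi(i),z(i))$ is allowed, for every $i\in U$;
\item every cycle of $\varphi$ contains a port of $R$.
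\end{itemize}
Thus $\varphi$ has one or two cycles.
\emph{Rotating} a cycle passes $z(i)$ to $\varphi(i)$ for all $i$ on it.
For a set $\CC$ of cycles, let $z^{\CC}$ be the result of rotating them.
A \emph{variant} is an allowed assignment that agrees on $R$ with some $z^{\CC}$.
It need not agree with $z$ outside $R$.
A cycle $B$ is \emph{movable} if $z'\approx z''$ for all variants $z'$ and $z''$ that differ only in whether $B$ is rotated.

When there are two cycles, we do not try to rotate a prescribed one.
The following statement is the one that survives induction.

\begin{lemma}\label{lem:movable}
Every pointer system on every region has a movable cycle.
\end{lemma}

\begin{proof}
We use induction, starting from the terminal regions.
In a terminal region, $\varphi$ is a cycle on the two ends of an edge.
Rotating it is one exchange, and Lemma~\ref{lem:allowed} applies.

Suppose that $R$ is split at $m$, and pass to the frame of its children.
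If a path $Q$ is added, extend $\varphi$ along $Q$ and from its last vertex to its anchor.
Since $z=a$ on $Q$, the new pointers give allowed pairs.
No cycle is created and no variant is lost.
Hence we may work with the new frame, in which $m\in U$ and $m$ is free.

Let $C$ be the cycle reached by iterating $\varphi$ from $m$, and let $C'$ be the other cycle, if there is one.
Call a cycle \emph{inner} if it lies in one component of $G[R]-m$, and let $\II$ be the set of inner cycles.
From now on we specify assignments only on $R$.
A relation $\approx$ between two of them is meant to hold for every common allowed completion outside $R$.
It suffices to find $B\in\II\cup\{C\}$ such that
\begin{equation}\label{eq:goal}
z^{\CC}\approx z^{\CC\triangle\{B\}}\qquad\text{for all }\CC\subseteq\II\cup\{C\}.
\end{equation}
Indeed, this is the lemma unless $C'$ exists and is not inner.
In that case $B=C$ is forced, and we apply~\eqref{eq:goal} a second time, to $z^{\{C'\}}$ with the pointers on $C'$ reversed.

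Regard each item $z(i)$ with $i\in U$ as an edge joining $i$ and $\varphi(i)$.
The cycles of the resulting multigraph are exactly those of $\varphi$.
Consider the closed walk
\[
m=v_0,\ x_1,\ v_1,\ \dots,\ x_\ell,\ v_\ell=m
\]
that follows $\varphi$ until it first meets $C$ at $v_g$, goes once around $C$, and returns to $m$ along the first $g$ edges.
Put $z_1=z$.
For $1\le t<\ell$, obtain $z_{t+1}$ from $z_t$ by giving $x_t$ to $v_t$ and $x_{t+1}$ to $m$.
This is well defined because in $z_t$ the agent $m$ holds $x_t$ and $v_t$ holds $x_{t+1}$: on a first visit $v_t$ holds its original item, and on a second visit it holds the item received on the first.
We end with $z_\ell=z^{\{C\}}$.
In each $z_t$, every agent of $U\setminus\{m\}$ holds an incident edge, but $m$ need not accept its item.

Call $t$ a \emph{checkpoint} if $v_{t-1}$ and $v_t$ do not both lie in one component of $G[R]-m$.
Then $m$ accepts $x_t$, since $N_{x_t}$ is connected, and hence $z_t$ is allowed.
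Both $1$ and $\ell$ are checkpoints.
We will consider the checkpoints $t\le g$ if $C$ is inner, and all checkpoints $t<\ell$ otherwise.
For each of them, $z_t$ agrees with $z$ on the inner cycles.

Let $t$ be such a checkpoint and $t'$ the next one.
The vertices $v_t,\dots,v_{t'-1}$ lie in one component $K$ of $G[R]-m$.
Define pointers $\psi$ on the child $K\cup\{m\}$ as follows.
Put $\psi(m)=v_t$.
For $i\in U\cap K$, let $\psi(i)$ be the other end of the edge $z_t(i)$ if that end is in $K$, and let $\psi(i)=m$ otherwise.
In the latter case $m$ accepts $z_t(i)$, so all these pointers give allowed pairs.
The cycles of $\psi$ that avoid $m$ are exactly the inner cycles contained in $K$.
Thus $(z_t,\psi)$ is a pointer system on the child, and $z_t^{\CC}$ is one of its variants for every $\CC\subseteq\II$ and every allowed completion.

If $v_t,\dots,v_{t'-1}$ are distinct, then $\psi$ has the cycle $E_t=(m,v_t,\dots,v_{t'-1})$, whose rotation turns $z_t$ into $z_{t'}$.
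A vertex can repeat only if all of $C$ is traversed in between.
This happens exactly when $C$ is inner and $t$ is the last checkpoint with $t\le g$.
In that case $\psi$ leads from $m$ into $C$, and no cycle of $\psi$ contains $m$.

By induction, choose a movable cycle of $(z_t,\psi)$.
If it is $E_t$, we say that $t$ \emph{passes}, and we have
\[
z_t^{\CC}\approx z_{t'}^{\CC}\qquad\text{for all }\CC\subseteq\II.
\]
Otherwise it is an inner cycle $B$, and we say that $t$ \emph{stops with} $B$.
Then
\[
z_t^{\CC}\approx z_t^{\CC\triangle\{B\}}\qquad\text{for all }\CC\subseteq\II,
\]
and the same holds for $z_{t'}$ if $E_t$ exists.

\medskip\noindent\emph{Case 1: $C$ is inner.}
The last checkpoint with $t\le g$ cannot pass.
Let $t$ be the first checkpoint that stops, say with $B$.
All earlier ones pass, so for every $\CC\subseteq\II$,
\[
z_1^{\CC}\approx z_t^{\CC}\approx z_t^{\CC\triangle\{B\}}\approx z_1^{\CC\triangle\{B\}}.
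\]
This is~\eqref{eq:goal}.

\medskip\noindent\emph{Case 2: $C$ is not inner.}
Every $E_t$ exists.
If all checkpoints pass, then $z_1^{\CC}\approx z_\ell^{\CC}$ for all $\CC\subseteq\II$, which is~\eqref{eq:goal} with $B=C$.
Otherwise $\II=\{C'\}$, and every checkpoint that stops does so with $C'$.
The first such checkpoint gives $z_1\approx z_1^{\{C'\}}$, as in Case~1.
If $t$ is the last one, then
\[
z_\ell\approx z_{t'}\approx z_{t'}^{\{C'\}}\approx z_\ell^{\{C'\}}.
\]
Hence~\eqref{eq:goal} holds with $B=C'$.
\end{proof}

On the root region, the assignment $a$ and the pointers along $C_0$ form a pointer system whose only cycle is $C_0$.
Lemma~\ref{lem:movable} gives $a\approx a^{C_0}$, and Theorem~\ref{thm:simple} follows.

\section{Trees: An Upper Bound}\label{sec:upper}

We now apply Theorem~\ref{thm:simple} to a random family of lines.

\begin{theorem}\label{thm:upper}
There is an absolute constant $\kappa$ such that, for every admissible instance on a tree $G$ and all positive weights on its acceptable pairs, both $\trel$ and $\tmix$ are at most $(n/p)^{\kappa\td(G)}$.
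\end{theorem}

Multiplying all weights at one agent or one item by a positive number changes neither $\mu$ nor the chain.
We begin by choosing a convenient scaling.
For $I\subseteq N$ and $J\subseteq M$ with $|I|=|J|$, let $Z(I,J)$ be the total weight of the bijections from $N\setminus I$ to $M\setminus J$, and put $g(I,J)=Z(I,J)/Z$.
We omit braces around singletons.
Note that $w(i,j)g(i,j)=\mu\{a\mid a(i)=j\}\le1$.

\begin{lemma}\label{lem:scale}
The weights can be scaled so that $p/2\le w(i,j)\le1$ for every acceptable pair, and $g(I,J)\le 2^q q!$ whenever $|I|=|J|=q$.
\end{lemma}

\begin{proof}
Let $i\ne i'$ and $j\ne j'$.
Take a matching that misses exactly $i,j$ and one that misses exactly $i',j'$.
In their symmetric difference, the path starting at $i$ ends at $j$ or at $i'$.
Interchanging the two matchings on this path is injective and preserves the product of their weights.
Hence
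\[
g(i,j)g(i',j')\le g(\{i,i'\},\{j,j'\})+g(i',j)g(i,j').
\]
Multiplying by $w(i',j)$ gives
\begin{equation}\label{eq:triangle}
g(i,j)\,w(i',j)\,g(i',j')\le2g(i,j').
\end{equation}
This also holds if $i=i'$ or $j=j'$.

Form a digraph on $N\cup M$ in which the arc $(i,j)$ has gain $g(i,j)/2$ and the arc $(j,i)$ has gain $w(i,j)$.
By~\eqref{eq:triangle}, the product of the gains around a closed walk is at most $1$.
Thus the largest gain $\pi(v)$ of a walk ending at $v$, the empty walk included, is finite and positive.
Replace $w(i,j)$ by $w(i,j)\pi(j)/\pi(i)$.
This replaces $g(i,j)$ by $g(i,j)\pi(i)/\pi(j)$, so now $w(i,j)\le1$ and $g(i,j)\le2$ for all $i$ and $j$.
For acceptable pairs, $w(i,j)\ge p/g(i,j)\ge p/2$.

Finally, fix $i\in I$, and take a matching missing exactly $I\cup J$ together with an assignment.
The alternating path starting at $i$ ends in $J$.
The same interchange gives
\[
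g(I,J)\le\sum_{j\in J}g(i,j)\,g(I\setminus\{i\},J\setminus\{j\}),
\]
and induction on $q$ completes the proof.
\end{proof}

We assume this scaling from now on.
Draw the following assignments independently: $a$ and $b$ from $\mu$, and, for each acceptable pair $(i,j)$, an assignment $c_{ij}$ from $\mu$ conditioned on giving $j$ to $i$.
We call $b$ and the $c_{ij}$ \emph{copies}.
There are at most $n^2+1$ copies, and each takes a given value $c$ with probability at most $w(c)/(pZ)$.

Define $D$ and $A(\cdot)$ with respect to $a$, and let $\LL$ consist of the cycles of $A(c)$ over all copies $c$.
An arc $(i',i)$ of $D$ lies in $A(c_{i,a(i')})$, so Theorem~\ref{thm:simple} applies.
Let $S$ be the random set of simple assignments.

\begin{lemma}\label{lem:count}
We always have $|S|\le(2n^4)^k$.
Moreover, $\Pr[z\in S]\le(4n^6/p)^k\mu(z)$ for every assignment $z$.
\end{lemma}

\begin{proof}
Describe a segment $(i_0,i_1,\dots,i_\ell)$ by the name of a copy containing it, its first head $i_1$, and its last head $i_\ell$.
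A simple assignment is described by a list of at most $k$ such triples.
There are at most $((n^2+1)n^2+1)^k\le(2n^4)^k$ lists, which proves the first statement.

Fix $z$ and a list, and consider the outcomes in which this list describes a partition of $A(z)$.
Below, $c$ ranges over the copies named in the list.
Let $q_c$ be the number of segments taken from $c$, and let $H_c$ be the set of heads of their arcs.
The sets $H_c$ are disjoint, $z=c$ on $H_c$, and $z=a$ outside their union.
Define $c'\colon N\to M$ by $c'=a$ on $H_c$ and $c'=c$ elsewhere.
Then
\begin{equation}\label{eq:weight}
w(a)\prod_c w(c)=w(z)\prod_c w(c').
\end{equation}
Along a segment taken from $c$, we have
\[
c'(i_t)=a(i_t)=c(i_{t+1})=z(i_{t+1})\qquad(1\le t<\ell).
\]
This has two consequences.
First, we can trace each segment from its first head to its last head using only $c'$ and $z$.
Hence the maps $c'$ determine the sets $H_c$, and therefore $a$ and all the named copies.
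Second, $c'$ is injective outside the set $I_c$ of the $q_c$ last heads, which is known from the list.
By Lemma~\ref{lem:scale}, the total weight of all maps with this property is at most
\[
n^{q_c}\sum_{|J|=q_c}Z(I_c,J)\le n^{q_c}\binom{n}{q_c}2^{q_c}q_c!\,Z\le(2n^2)^{q_c}Z.
\]
Together with~\eqref{eq:weight}, this shows that the outcomes under consideration have probability at most
\[
\mu(z)\prod_c\frac{(2n^2)^{q_c}}{p}\le\mu(z)\,(2n^2/p)^k.
\]
Summing over the lists proves the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Number the agents.
For an agent $v$, let $C_v$ be the cycle of $A(b)$ whose smallest vertex is $v$.
If there is no such cycle, put $C_v=\emptyset$ and $a^{C_v}=a$.
Interchanging $a$ and $b$ on the vertices of $C_v$ is an involution that preserves the distribution of $(a,b)$ and the vertex sets of the cycles.
Doing this for all $v$ in turn changes $(a,b)$ into $(b,a)$.
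By the Cauchy--Schwarz inequality,
\[
\Var_\mu f=\frac12\,\mathbb E\,(f(a)-f(b))^2\le\frac n2\sum_{v\in N}\mathbb E\,\bigl(f(a)-f(a^{C_v})\bigr)^2 .
\]
Theorem~\ref{thm:simple} joins $a$ to $a^{C_v}$ by a sequence of exchanges within $S$, which we may take without repetitions.
Hence
\[
\bigl(f(a)-f(a^{C_v})\bigr)^2\le|S|\sum_{\{z,z'\}\subseteq S\colon z\to z'}(f(z)-f(z'))^2 .
\]
By Lemma~\ref{lem:count}, for any $z\to z'$ we have
\[
\Pr[z,z'\in S]\le(4n^6/p)^k\min\{\mu(z),\mu(z')\}\le(4n^6/p)^k\cdot2n\,\mu(z)\mathsf P(z,z').
\]
Combining these inequalities gives $\trel\le n^3(8n^{10}/p)^k$.
Lemma~\ref{lem:scale} also gives $\mu(z)\ge(p/2)^n/n!$ for every assignment $z$.
Since $k=160h$ and $n/p\ge4$, the theorem follows from~\eqref{eq:relmix}.
\end{proof}

The first consequence is that random exchanges can implement any prescribed table of positive probabilities.

\begin{corollary}\label{cor:lottery}
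Consider an admissible instance and a doubly stochastic matrix $(x_{ij})$ whose positive entries are exactly the acceptable pairs.
Let $\delta$ be its smallest positive entry.
There are weights for which $\mu\{a\mid a(i)=j\}=x_{ij}$ for all $i,j$ and $\tmix\le(n/\delta)^{\kappa\td(G)}$.
In particular, every admissible instance has weights with $\tmix\le n^{3\kappa\td(G)}$.
\end{corollary}

\begin{proof}
By Birkhoff's theorem, $(x_{ij})$ lies in the relative interior of the convex hull of the incidence matrices of the assignments.
The maximum-entropy distribution with these marginals therefore has product form (see, e.g.,~\cite[Chapter~3]{WJ08}), and Theorem~\ref{thm:upper} applies.
For the last statement, choose for each acceptable pair an assignment containing it, and average their incidence matrices.
This gives $\delta\ge n^{-2}$.
\end{proof}

The second consequence concerns the switch chain, which picks two agents independently and uniformly and exchanges their items whenever the result is an assignment.

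\begin{corollary}\label{cor:switch}
Let $H$ be a connected bipartite graph with sides $N$ and $M$, and suppose that the neighborhoods of the vertices of $M$ are subtrees of some tree on $N$ (for example, intervals of a path).
If every edge of $H$ lies in at least a fraction $p>0$ of the perfect matchings, then the switch chain on $H$ mixes in time $(n/p)^{O(\log n)}$.
\end{corollary}

\begin{proof}
If $J$ were a proper stable subset, connectivity would give an edge from $N_J$ to $M\setminus J$, and this edge would lie in no perfect matching.
Hence the instance is admissible.
With all weights equal to $1$, each move of the exchange chain has probability $1/(2n-2)$, and the switch chain makes the same move with probability $2/n^2$.
Thus the spectral gap of the switch chain is at least $1/(n\trel)$.
Its eigenvalues are at least $-1+2/n$, because it stays put with probability at least $1/n$.
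The claim follows from Theorem~\ref{thm:upper} and the standard spectral bound on the mixing time.
\end{proof}

\section{Trees: A Lower Bound}\label{sec:lower}

In this section, we show that treedepth is the right exponent.

\begin{theorem}\label{thm:lower}
Let $G$ be a tree with $n\ge2$ vertices and treedepth $h$, and let $\lambda\ge2n$ be an integer.
\begin{enumerate}[\rm (a)]
\item There is an admissible instance on $G$, with weights, such that
\[
p\ge\frac1{5\lambda^2}\qquad\text{and}\qquad\trel\ge\frac1{3\lambda}\Bigl(\frac\lambda n\Bigr)^{h-1}.
\]
\item The same two inequalities, with $n$ and $h$ still referring to $G$, hold for an admissible instance with all weights equal to $1$ on a tree obtained by attaching $\lambda-1$ leaves to some of the vertices of $G$.
\end{enumerate}
\end{theorem}

\subsection{Construction}

Root $G$ at a vertex $r$, and order the children of each vertex.
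Let $I$ be the set of vertices that have a child.
Since the other vertices are pairwise nonadjacent, $\td(G[I])\ge h-1$.
For a vertex $u$, let $G_u$ be the subtree rooted at $u$.
Let $\Lambda(u)$ be the vertex set of the downward path that starts at $u$ and moves to the last child as long as possible.

For $v\in I$ with children $u_1,\dots,u_d$, where $d=d(v)$, create items $y_{v,0},\dots,y_{v,d-1}$, called the \emph{own items} of $v$.
Put
\[
N_{y_{v,i}}=\{v\}\cup\Lambda(u_i)\cup\Lambda(u_{i+1}),\qquad\text{where }\Lambda(u_0):=\emptyset .
\]
Create one more item $y_*$ with $N_{y_*}=\Lambda(r)$.
There are $n$ items, each is accepted by a subtree, and every edge of $G$ is contained in one of these subtrees.
Give the pairs $(v,y_{v,0})$ weight $\lambda$ and all other acceptable pairs weight $1$.

In an assignment, the \emph{state} $\sigma(v)$ of $v\in I$ is $i$ if $v$ holds $y_{v,i}$, and it is $d(v)$ if $v$ holds none of its own items.
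We call $v$ \emph{active} if $\sigma(v)\ne0$, and \emph{ready} if $\sigma(v)=d(v)$.

\begin{lemma}\label{lem:states}
The map $\sigma$ is a bijection from the assignments to $\prod_{v\in I}\{0,\dots,d(v)\}$.
The instance is admissible, and $p\ge1/(5\lambda^2)$.
\end{lemma}

\begin{proof}
The own items of the vertices of $G_u$ are accepted only in $G_u$, and their number is one less than the number of vertices of $G_u$.
Hence $G_u$ holds exactly one other item, which we call its \emph{guest}.
Any possible guest is accepted within $G_u$ exactly by $\Lambda(u)$.
The guest of $G_r$ is $y_*$.

Suppose that the guest of $G_v$ is known, and denote it by $y_{v,d}$, where $d=d(v)$.
Among the items $y_{v,0},\dots,y_{v,d}$, one goes to $v$, and the others are the guests of $G_{u_1},\dots,G_{u_d}$.
The guest of $G_{u_i}$ must be $y_{v,i-1}$ or $y_{v,i}$.
Every choice of $\sigma(v)$ thus has exactly one continuation: the guest of $G_{u_i}$ is $y_{v,i-1}$ for $i\le\sigma(v)$ and $y_{v,i}$ for $i>\sigma(v)$.
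Proceeding downward from $r$ proves the bijection.

It follows that the states are independent under $\mu$.
The state of $v$ takes each nonzero value with probability $1/(\lambda+d(v))$.
As $\sum_v d(v)<n$, the probability that no vertex is active is at least $1-n/\lambda\ge1/2$.

An own item of $v$ is given to $v$ by prescribing $\sigma(v)$.
Every other acceptable pair $(u,y)$ has $u\in\Lambda(u')$, where either $y=y_*$ and $u'=r$, or $y=y_{v,i}$ and $u'\in\{u_i,u_{i+1}\}$.
In the latter case, setting $\sigma(v)=0$ for $u'=u_i$, or $\sigma(v)=d(v)$ for $u'=u_{i+1}$, makes $y$ the guest of $G_{u'}$.
The item $y$ then arrives at $u$ if the vertices of $\Lambda(u')$ above $u$ have state $0$, and $u$ is ready or childless.
We have prescribed at most two nonzero states, so $p\ge\frac12(\lambda+n)^{-2}\ge1/(5\lambda^2)$.
Admissibility follows from Observation~\ref{obs:adm}.
\end{proof}

\subsection{A Bottleneck}

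Consider an exchange between $v$ and its child $u_i$.
The agent $v$ accepts no own item of $u_i$.
The only items accepted by both agents are $y_{v,i-1}$ and $y_{v,i}$ if $i<d(v)$.
If $i=d(v)$, they are $y_{v,i-1}$ and items that are not own items of $v$.
We obtain the following.

\begin{observation}\label{obs:rule}
An exchange changes at most one state, and changes it by one.
If $\sigma(v)$ changes between $i-1$ and $i$, then the $i$th child of $v$ is childless, or it is ready both before and after the exchange.
\end{observation}

\begin{lemma}\label{lem:barrier}
Let $T$ be a subtree of $G[I]$ with top vertex $v$ and $\td(T)\ge q\ge1$.
In every sequence of exchanges that starts with no active vertex in $T$ and ends with $v$ ready, at least $q$ vertices of $T$ are active at some time.
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=1$ being clear.
Let $q\ge2$, and call a subtree of $T$ \emph{heavy} if its treedepth is at least $q-1$.
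If every two heavy subtrees met, the Helly property would give a vertex common to all of them.
Deleting this vertex would show that $\td(T)\le q-1$.
Hence there are two disjoint heavy subtrees, and some edge divides $T$ into heavy subtrees $T_1\ni v$ and $T_2$.
Let $u$ be the top vertex of $T_2$.

Restart the sequence at the last time when $T_1$ has no active vertex, and call this time $0$.
Then $T_1$ has an active vertex at every positive time.
If a vertex of $T_1$ is ever ready, its state has passed through all values, starting from $0$.
By Observation~\ref{obs:rule}, each of its children in $I$ is then ready at some positive time.
Descending from $v$, we find a positive time $t_2$ at which $u$ is ready.

By induction, there is a positive time $t_1$ at which $q-1$ vertices of $T_1$ are active.
If $T_2$ also has an active vertex at that time, we are done.
Otherwise, apply the induction hypothesis to $T_2$ and the sequence from $t_1$ to $t_2$, run backward if $t_2<t_1$.
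At some positive time, $q-1$ vertices of $T_2$ are active, and so is a vertex of $T_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal A$ be the set of assignments that can be reached from an assignment with no active vertex while always keeping fewer than $h-1$ vertices active.
We have $\mu(\mathcal A)\ge1/2$.
By Lemma~\ref{lem:barrier} applied to $G[I]$, the root is not ready in any member of $\mathcal A$.
Hence $1-\mu(\mathcal A)\ge1/(\lambda+n)\ge2/(3\lambda)$.

Let $f$ be the indicator function of $\mathcal A$.
Every exchange leaving $\mathcal A$ leads to an assignment with at least $h-1$ active vertices.
By reversibility and the independence of the states,
\[
\EE(f)\le\mu\{\text{at least $h-1$ vertices are active}\}\le\Bigl(\sum_{v\in I}\frac{d(v)}\lambda\Bigr)^{h-1}\le\Bigl(\frac n\lambda\Bigr)^{h-1}.
\]
Since $\Var_\mu f\ge1/(3\lambda)$, this proves (a).

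For (b), attach $\lambda-1$ new leaves to each $v\in I$.
Each new leaf accepts $y_{v,0}$ and one new item, which is accepted only by this leaf and $v$.
All weights are now $1$.
If a new leaf holds $y_{v,0}$, then its new item is at $v$.
Undoing all such exchanges projects each assignment to an assignment of the original instance.
An original assignment has $\lambda^{|\{v\mid\sigma(v)=0\}|}$ preimages, so the uniform distribution projects to $\mu$.

An exchange along a new edge does not change the projection, and an exchange along an old edge projects to an exchange.
Thus the bound on $\trel$ holds by the same argument, with states read from the projection.
The old pairs other than $(v,y_{v,0})$ keep their probabilities.
The pairs $(v,y_{v,0})$ and all new pairs have probability at least $1/(\lambda+n)$.
Hence $p\ge1/(5\lambda^2)$, and the instance is admissible by Observation~\ref{obs:adm}.
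\end{proof}

We can now answer the question of the introduction.
Let $\theta(G)$ be the infimum of the numbers $\theta\ge0$ such that $p^{\theta}\tmix$ is bounded over all admissible instances and all weights on the fixed tree $G$.

\begin{corollary}\label{cor:exponent}
Every tree $G$ with at least two vertices satisfies
\[
\frac{\td(G)-2}{2}\le\theta(G)\le\kappa\td(G).
\]
Moreover, for infinitely many $n$, there is an admissible instance on a caterpillar with $n$ vertices such that $\mu$ is uniform, $p\ge1/(5n^2)$, and $\tmix=n^{\Omega(\log n)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, let $\lambda\to\infty$ in Theorem~\ref{thm:lower}(a) and use~\eqref{eq:relmix}.
For the last statement, apply Theorem~\ref{thm:lower}(b) to a path with $n_0=2^h-1$ vertices, rooted at an end, and $\lambda=n_0^2$.
The resulting caterpillar has $n$ vertices with $\lambda\le n\le n_0^3$, and $\trel\ge n_0^{h-3}/3$.
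\end{proof}

\section{Concluding Remarks}

We have determined the exponent $\theta(G)$ only up to a constant factor, and have made no attempt to optimize $\kappa$.
Our lower bound is a worst-case statement about the tree, and does not say that every instance with a rare pair mixes slowly.

Two questions seem natural.
The lower bound on paths uses weights, and removing them requires extra leaves.
We do not know whether the uniform exchange chain on a path always mixes in time polynomial in $n/p$.
We also do not know whether the weights in the last statement of Corollary~\ref{cor:lottery} can be chosen to give polynomial mixing for every admissible instance.

\end{document}
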